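# Distribution-Free Factor Score Regression With Binary Items: The Test Length Needed for Root-$n$ Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias corrections for factor score regression with binary items usually assume a parametric distribution for the latent variables (LVs). This paper determines how many items $J$ per LV are needed to drop that assumption and keep uniform $\sqrt n$-consistency. The measurement model has independent clusters, a known link, and unknown item parameters within fixed bounds. The LVs may follow any distribution with nondegenerate margins and sub-Gaussian tails of scale $\sigma$. The target is a smooth function of standardized latent moments, such as a regression coefficient. The minimal $\log J$ has order $\log n$ for probit items. It equals $(1+o(1))a\sigma\sqrt{\log n}$ for logistic items with a common slope $a$, and it has order $(\log n)^{3/8}$ for logistic items whose slopes fill an interval. Above these lengths, a two-stage estimator is asymptotically equivalent to regression on the true LVs. Below them, no estimator is uniformly $\sqrt n$-consistent, even if the item parameters are known and the latent density is everywhere within one percent of a normal density. All results are asymptotic.

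*Keywords:* factor score regression, item response theory, two-stage estimation, ceiling effects, minimax lower bounds

## Introduction

Psychological theories concern relations among constructs, but the data are often binary responses to test items. A latent variable (LV) model connects the two through a measurement model and a structural model. In factor score regression (FSR), the analyst calibrates the items, scores each person, and regresses the scores on one another. Measurement error in the scores biases the resulting coefficients.

Liu et al. (2026) remove this bias by simulating from the full LV model and inverting the expectation of the naive estimator. Their correction is $\sqrt n$-consistent for a broad class of parametric models, including item response theory (IRT) models. It requires a correctly specified latent distribution. With continuous indicators, that requirement can be avoided by correcting the moments of the scores. With binary items, no score is unbiased for an unbounded LV, because a score takes only finitely many values.

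A longer test should make the latent distribution matter less. This paper asks how long the test must be before structural parameters can be estimated at the $\sqrt n$ rate without a model for that distribution. Table 1 gives the answer.

**Table 1.** *Test length per LV that is necessary and sufficient for uniform $\sqrt n$-consistency.*

| Measurement model | Minimal $\log J$ |
|---|---|
| Probit, any slopes | order $\log n$ |
| Logistic, all slopes equal to $a$ (Rasch) | $(1+o(1))\,a\sigma\sqrt{\log n}$ |
| Logistic, slopes dispersed over an interval | order $(\log n)^{3/8}$ |

*Note.* Item parameters are bounded, slopes are bounded away from zero, and the LVs have sub-Gaussian tails of scale $\sigma$. Theorems 1 and 2 give the precise statements.

All three thresholds arise from floor and ceiling effects. Within the range that a test measures well, bias can be removed almost exactly. The difficulty comes from persons who answer nearly every item in the same way. Their responses depend on the tail of the link and on the variety of the slopes.

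The next section states the model, reviews earlier work, and presents the two theorems. The estimator is then constructed and analyzed, and the lower bounds are proved. The paper ends with implications and limitations.

## Statistical Framework of Distribution-Free Two-Stage Estimation

### Latent Variable Regression With Binary Items

Each of $n$ independent persons has an LV vector $\boldsymbol\eta=(\eta_1,\dots,\eta_d)\sim G$, where $d\ge2$. Each LV is measured by its own $J=J_n$ binary items. Given $\boldsymbol\eta$, the responses are independent, with
$$\mathbb P(Y_{qj}=1\mid\boldsymbol\eta)=F(a_{qj}\eta_q+b_{qj}).$$
The known link $F$ is the logistic or the standard normal distribution function. For fixed positive constants $M,\sigma,\bar a$, assume that
$$\frac1M\le a_{qj}\le\bar a,\qquad |b_{qj}|\le M,\qquad \operatorname{Var}(\eta_q)\ge\frac1M,\qquad \mathbb P(|\eta_q|>x)\le Me^{-x^2/(2\sigma^2)}\quad(x\ge0).\tag{1}$$
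Otherwise $G$ and the item parameters are unrestricted. In particular, $G$ may be skewed or discrete.

The slopes of an LV are *dispersed* if there is an interval of length $1/M$ in which every subinterval of length $J^{-1/2}$ contains a slope. This holds with probability tending to one if the slopes are sampled from a density bounded below on such an interval.

Fix $m\ge2$, and let $\boldsymbol\mu(G)$ collect the joint moments of degree at most $m$ of the standardized LVs. The focal parameter is a scalar $\varphi(G)=T(\boldsymbol\mu(G))$, where $T$ is twice continuously differentiable near the moment vector under consideration. Examples are latent correlations and least squares coefficients among standardized LVs, including those of polynomial and interaction terms.

We may also view $\varphi$ as a function of the raw moments $\mathbb E\boldsymbol\eta^\alpha$, $1\le|\alpha|\le m$. With $\partial_\alpha\varphi$ denoting its partial derivatives, the *influence polynomial* is $\dot\varphi_G(\boldsymbol\eta)=\sum_\alpha(\partial_\alpha\varphi)\boldsymbol\eta^\alpha$.

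The benchmark is the *oracle* $\hat{\boldsymbol\mu}_{\rm or}$, the vector of standardized sample moments of the $n$ true LV vectors.

### Existing Bias-Corrected Estimators

For linear measurement models, bias can be avoided by the choice of scores (Skrondal & Laake, 2001) or removed by moment corrections (Croon, 2002; Rosseel & Loh, 2024; Wall & Amemiya, 2000). Lu and Thomas (2008) examined the extension to discrete items, which is obstructed by the lack of unbiased scores. The method of Liu et al. (2026) covers discrete items with $J$ fixed, under a parametric model for $G$.

The closest results without such a model concern panel data, where periods play the role of items. Bonhomme et al. (2026) combine sample splitting with orthogonalization of a fixed order $k$, which gives valid inference when $n=o(J^k)$. Dhaene and Weidner (2023) iterate a bias correction, and Beyhum et al. (2026) pass to the limit of that iteration for average effects. Chamberlain (2010) found a different separation between logit and probit, for slope parameters in short panels.

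In LV models with flexible latent distributions, Cui and Xu (2026) obtain a superpolynomial rate of approximate identification as the number of items grows. Vinayak et al. (2019) give minimax rates for binomial mixing distributions on the bounded probability scale.

The present problem has an unbounded target and a growing number of unknown item parameters. For logistic items, Theorem 1 replaces the polynomial test lengths of fixed-order corrections with subpolynomial ones. Theorem 2 shows that no correction, of any order, improves on Table 1.

### Test Lengths for Root-$n$ Consistency

A test with slopes near $a$ discriminates up to the level $x$ at which $JF(-ax)\approx1$. Under normal tails, a fraction of roughly $n^{-1/2}$ of the population lies beyond $\sigma\sqrt{\log n}$. Equating these two levels suggests parts (a) and (b) below. Part (c) shows that a much shorter test suffices when logistic slopes vary.

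**Theorem 1.** *Assume (1) and fix $\varepsilon\in(0,1)$. Suppose that one of the following holds for all large $n$:*

*(a) $F$ is probit and $\log J\ge(1+\varepsilon)\tfrac12\bar a^2\sigma^2\log n$;*

*(b) $F$ is logistic and $\log J\ge(1+\varepsilon)\bar a\sigma\sqrt{\log n}$;*

*(c) $F$ is logistic, the slopes of every LV are dispersed, and $\log J\ge C_*(\log n)^{3/8}$, where $C_*$ is a sufficiently large constant depending only on $(d,m,M,\sigma,\bar a)$.*

*Then there is an estimator $\hat{\boldsymbol\mu}$, which uses these constants but neither $G$ nor the item parameters, such that*
$$\sqrt n\,(\hat{\boldsymbol\mu}-\hat{\boldsymbol\mu}_{\rm or})\stackrel p\to\mathbf 0$$
*uniformly over the admissible $G$ and item parameters. Consequently, for fixed $G$,*
$$\sqrt n\,\{T(\hat{\boldsymbol\mu})-\varphi(G)\}\stackrel d\to\mathsf N\big(0,\operatorname{Var}_G\dot\varphi_G(\boldsymbol\eta)\big).$$

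For the converse, let $G_0$ be a nonsingular centered normal distribution whose marginal variances are $\sigma^2$. Let $\mathcal G_\varepsilon$ contain the distributions with $|dG/dG_0-1|\le\varepsilon$. They all satisfy (1) when $M$ is large enough.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Suppose that $\dot\varphi_{G_0}$ is nonconstant, and label the LVs so that it involves $\eta_1$. Take any sequence of item parameters obeying (1). There is $c_*>0$, not depending on that sequence, for which the following holds. Suppose that, for all large $n$, one of these conditions is met:*

*(a) $F$ is probit and $\log J\le c_*\log n$;*

*(b) $F$ is logistic, the items of $\eta_1$ have a common slope $a$, and $\log J\le(1-\varepsilon)a\sigma\sqrt{\log n}$;*

*(c) $F$ is logistic and $\log J\le c_*(\log n)^{3/8}$.*

*Then, for all large $n$, every estimator $\hat\varphi$, even one that uses the true item parameters, satisfies*
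$$\sup_{G\in\mathcal G_\varepsilon}\mathbb P_G\left(|\hat\varphi-\varphi(G)|\ge\frac{\log n}{\sqrt n}\right)\ge\frac13 .$$

*Remark 1.* Theorem 2(c) allows any slopes. Dispersed slopes therefore attain the best order of $\log J$ among all logistic tests obeying (1). No power of $\log n$ is a sufficient test length under either link.

*Remark 2.* At the length in Theorem 1(c), a normal population has a fraction $n^{-o(1)}$ of perfect scores. This far exceeds the estimation error, so the estimator must account for the persons beyond the ceiling.

## Algorithms

The estimator has three components: scores within the range of the test, item calibration, and scores beyond that range.

Write $\ell=\log n$ and $k=\lceil\ell\rceil$. Throughout, $n$ is large. The positive constants $c$ and $C$ depend only on the fixed constants of the problem and may change from line to line. In this section $J$ exceeds every fixed power of $\ell$. We may also assume $J\le n^C$: in cases (a) and (b) surplus items can be discarded, and in case (c) a longer test falls under (b).

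When one LV is considered, its index is dropped. A *scale* is a variable $\theta=\beta_1\eta+\beta_0$ with $\beta_1>0$ and with $\beta_1$, $1/\beta_1$ and $|\beta_0|$ at most a constant $C_0$, chosen in the proof of Proposition 2. On a given scale, $(a_j,b_j)$ denotes the correspondingly transformed true parameters. Let $\mathcal C\subset(0,\infty)\times\mathbb R$ be a compact rectangle whose interior contains all such pairs.

Both links satisfy, for $H\ge1$, real $|x|\le H$ and complex $|w|\le1/H$,
$$F'(x)\ge cF(x)F(-x)\ge \tfrac c2F(-H),\qquad \left|\frac{F'(x+w)}{F'(x)}-1\right|\le CH|w|.\tag{2}$$
For the probit link the ratio is $e^{-xw-w^2/2}$. For the logistic link, $(\log F')'(z)=-\tanh(z/2)$ is bounded on $|\operatorname{Im}z|\le1$.

### Corrected Scores Within the Range of the Test

To estimate $f(\theta)$ for one person, we expand $f$ around a pilot score and estimate each term from separate item parcels. Using products of independent estimates in a Taylor expansion is an established device (e.g., Koltchinskii & Li, 2023). Here a Newton-type expansion accommodates nonparallel parcels. The item weights are chosen so that calibration error acts, to first order, as an affine change of scale.

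**Algorithm 1: A Corrected Score for $f(\theta)$**

*Require:* At least $J/3$ items with working parameters $(\tilde a_j,\tilde b_j)\in\mathcal C$; a number $H\ge1$; a compact interval $\mathcal I$ on which all $|\tilde a_jt+\tilde b_j|\le H$; and a function $f$. The function is real on the real line, and it is analytic with $|f|\le B$ on the closed discs of radius $r=c_0/H$ centered in $\mathcal I$. The small constant $c_0$ depends only on $\mathcal C$.

1. Form disjoint parcels $S_0,\dots,S_k$ of equal size $s\ge cJ/\ell$.
2. Solve $\sum_{S_0}F(\tilde a_jt+\tilde b_j)=\sum_{S_0}Y_j$ for the pilot score $t\in[-\infty,\infty]$. If $t\notin\mathcal I$, return $\hat f=0$.
3. With $x_j=\tilde a_jt+\tilde b_j$, define for $g=1,\dots,k$
$$R_g=\frac1s\sum_{j\in S_g}\frac{Y_j-F(x_j)}{\tilde a_jF'(x_j)},\qquad u_g(z)=\frac1s\sum_{j\in S_g}\frac{F(\tilde a_jz+\tilde b_j)-F(x_j)}{\tilde a_jF'(x_j)}.$$
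4. Clip $R_g$ to $[-r/8,r/8]$ and call the result $\bar R_g$.
5. Set $f_0=f$ and $f_g(z)=\{f_{g-1}(z)-f_{g-1}(t)\}/u_g(z)$, extended continuously to $z=t$.
6. Return $\hat f=\sum_{g=0}^kf_g(t)\bar R_1\cdots\bar R_g$.

**Proposition 1.** *Suppose that the working parameters are within $\delta$ of the true ones on a scale $\theta$. Let $\xi\ge1/n$, and assume*
$$H\le\ell,\qquad H\xi\to0,\qquad H\delta/\xi\to0,\qquad \xi^2JF(-H)\ge\ell^3.$$
*There is an affine function $\theta'$ of $\theta$, not depending on $f$ and with coefficients within $C\delta$ of those of the identity, such that the following hold for every $\theta$.*

*(i) With conditional probability at least $1-n^{-3}$, every point of $\mathcal I$ between $\theta$ and $t$, endpoints included, is within $\xi$ of $\theta$.*

*(ii) $|\hat f|\le2B$.*

*(iii) If $t\in\mathcal I$ and $|t-\theta|\le\xi$, then*
$$|\mathbb E[\hat f\mid\theta,t]-f(\theta')|\le CB(H^3\xi\delta+n^{-3}),\qquad \mathbb E[\{\hat f-f(\theta')\}^2\mid\theta,t]\le C(BH\xi)^2.$$

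*Proof.* Note that $\mathcal I\subset[-CH,CH]$.

(i) Let $x$ be the smallest point of $\mathcal I\cap[\theta+\xi,\infty)$, if there is one. The event $t\ge x$ is the event $\sum_{S_0}Y_j\ge\sum_{S_0}F(\tilde a_jx+\tilde b_j)$. Its probability increases with $\theta$, so we may take $\theta=x-\xi$.

Put $S=\sum_{S_0}F'(\tilde a_jx+\tilde b_j)\ge csF(-H)$. By (2) and $H\delta=o(\xi)$, the mean of $\sum_{S_0}Y_j$ lies at least $c\xi S$ below the threshold, and its variance is at most $CS$. Bernstein's inequality bounds the probability by $e^{-c\xi^2S}\le e^{-c\ell^2}$. The other direction is symmetric.

(ii) We have $u_g(t)=0$ and $u_g'(t)=1$. For small $c_0$, (2) gives $|u_g'-1|\le1/2$ on $|z-t|\le r$. Hence $|z-t|/2\le|u_g(z)|\le2|z-t|$ there. Each $f_g$ is therefore analytic on this disc, and the maximum principle gives
$$|f_g|\le B(4/r)^g.\tag{3}$$
Together with $|\bar R_g|\le r/8$, this proves (ii).

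(iii) Unwinding Step 5 and using (3) gives
$$\Big|f(\theta)-\sum_{g=0}^kf_g(t)\,u_1(\theta)\cdots u_g(\theta)\Big|=|f_k(\theta)-f_k(t)|\prod_{g=1}^k|u_g(\theta)|\le2B\Big(\frac{8\xi}r\Big)^k\le Bn^{-3}.\tag{4}$$
Define the affine functions
$$\lambda_g(\theta)=\frac1s\sum_{j\in S_g}\frac{(a_j-\tilde a_j)\theta+b_j-\tilde b_j}{\tilde a_j},\qquad \theta'=\theta+\lambda_1(\theta).$$
In the present range, $\lambda_g(\theta)=O(H\delta)$. Both $a_j\theta+b_j$ and $\tilde a_j\theta+\tilde b_j$ are within $C\xi$ of $x_j$. The mean value theorem and (2) give
$$\mathbb E[R_g\mid\theta,t]=u_g(\theta)+\lambda_g(\theta)+O(H^2\xi\delta)=O(\xi).$$

The summands of $R_g$ have absolute values and variances at most $C/F(-H)\le n^C$. Thus $\mathbb E[R_g^2\mid\theta,t]\le C\xi^2$, and by Bernstein's inequality clipping occurs with probability at most $e^{-c\ell^2}$. It follows that
$$\mathbb E[\bar R_g\mid\theta,t]=u_g(\theta)+e_g,\qquad e_g=\lambda_g(\theta)+O(H^2\xi\delta+n^{-4}).$$

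The $\bar R_g$ are conditionally independent. So $\mathbb E[\hat f\mid\theta,t]$ is the sum in (4) with each $u_g(\theta)$ replaced by $u_g(\theta)+e_g$. The terms with $g\ge2$ change in total by at most
$$\sum_{g\ge2}B(4/r)^g\,g\,(C\xi)^{g-1}\max_i|e_i|\le CB(H^3\xi\delta+n^{-3}).$$
The term with $g=1$ changes by $f'(t)e_1$. Cauchy's estimates give $|f'|\le CBH$ and $|f''|\le CBH^2$ on $|z-t|\le r/2$. Hence $f'(t)e_1=f(\theta')-f(\theta)$ up to an error of the same order. This proves the bias bound.

Finally, (3) gives $|\hat f-f(t)|\le8B|\bar R_1|/r$, and $|f(t)-f(\theta')|\le CBH\xi$. The second bound follows. ∎

### Item Calibration

Proposition 1 multiplies calibration error by the small factor $H^3\xi$, apart from a change of scale. The two halves of a test can therefore calibrate each other in turn. The starting values use rest-score regression, as in nonparametric IRT (Douglas, 1997).

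**Proposition 2.** *Assume (1), and let $J\le n^C$ exceed every fixed power of $\ell$. There are item parameter estimates, based on $o(n)$ persons, with the following property. With probability tending to one uniformly, each LV has a scale on which all its estimates are within $\delta_n=C\ell^{3/2}n^{-1/2}$ of the truth.*

*Proof.* Use $k+1$ disjoint batches of $n_1=\lfloor n/\ell^2\rfloor$ persons.

By (1) and Hölder's inequality, the positive and negative parts of $\eta-\mathbb E\eta$ have means at least $c$. The tail bound then implies that
$$\text{two intervals in }[-C,C],\text{ at distance at least }c,\text{ each have probability at least }c.\tag{5}$$

*Starting values.* On the original scale, let $\tau(x)=J^{-1}\sum_jF(a_jx+b_j)$. Uniformly in the items, $\tau'$ is bounded below on bounded sets, and $\tau^{-1}$ is bounded on compact subsets of $(0,1)$. By Hoeffding's inequality, with probability tending to one every mean score $\bar Y$ in the first batch is within $1/\ell$ of $\tau(\eta)$.

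By (5) and the pigeonhole principle, with probability tending to one there are two levels $v_0,v_1\in\ell^{-1}\mathbb Z\cap[c,1-c]$ with $v_1-v_0\ge c$, each within $1/\ell$ of at least $cn_1/\ell$ mean scores. Choose such levels, and put $z_e=\tau^{-1}(v_e)$ for $e=0,1$.

Let $y_{je}$ be the mean of $Y_j$ among the persons whose rest score $\bar Y-Y_j/J$ is within $2/\ell$ of $v_e$. There are at least $cn_1/\ell$ such persons, and all have $|\eta-z_e|\le C/\ell$. For each fixed item and grid level, apply Hoeffding's inequality conditionally on the LVs and the other items. A union bound gives
$$\max_{j,e}|y_{je}-F(a_jz_e+b_j)|\le C/\ell .$$
Set $\tilde b_j=F^{-1}(y_{j0})$ and $\tilde a_j=F^{-1}(y_{j1})-\tilde b_j$. These estimates are accurate to $C/\ell$ on the scale $(\eta-z_0)/(z_1-z_0)$. Choose $C_0$ to be twice the bound needed for this scale.

*Refinement.* Suppose that one half of the items is calibrated with error at most $\delta\le C/\ell$. Use that half to score a fresh batch. Take a fixed interval $\mathcal I$ that contains, on every scale, the intervals in (5) with a margin of one. Then $H$ is constant, and Proposition 1 applies with $\xi=\ell^{-1/2}$ to the functions $f_{a,b}(z)=F(az+b)$, $(a,b)\in\mathcal C$, with $B\le C$.

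For each item $j$ in the other half, minimize the norm of the batch average of
$$1\{t\in\mathcal I\}\,(t,1)^\top(Y_j-\hat f_{a,b})$$
over a grid of mesh $1/n$ in $\mathcal C$. These vectors are bounded. By Hoeffding's inequality, with probability at least $1-1/n$ all the averages are within $C\sqrt{\ell/n_1}$ of their means.

Let $(a_j',b_j')$ be the true parameters on the scale $\theta'$, and let $\mathcal E=\{t\in\mathcal I,\ |t-\theta|\le\xi\}$. By Proposition 1, the mean is within $C(\xi\delta+n^{-3})$ of
$$\Psi(a,b)=\mathbb E\big[1_{\mathcal E}\,(t,1)^\top\{F(a_j'\theta'+b_j')-F(a\theta'+b)\}\big].$$
Put $\Delta=(a_j'-a,\ b_j'-b)^\top$. On $\mathcal E$, the variable $\theta'$ is bounded and $|t-\theta'|\le2\xi$. The mean value theorem, Proposition 1(i) and (5) give
$$\Delta^\top\Psi\ge c\,\mathbb E[1_{\mathcal E}(\Delta_1\theta'+\Delta_2)^2]-C\xi|\Delta|^2\ge c|\Delta|^2 .$$
Also $|\Psi|\le C|\Delta|$. The grid minimizer therefore has error at most
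$$C\big(\xi\delta+\sqrt{\ell/n_1}\big)\le\delta/3+C\ell^{3/2}n^{-1/2}$$
on the scale $\theta'$.

Repeat this step $k$ times, exchanging the halves each time. The errors in the last two rounds are $O(\ell^{3/2}n^{-1/2})$, and their two scales differ by the same order. The accumulated change of scale is $O(1/\ell)$, so the bound $C_0$ is respected throughout. ∎

### Corrected Scores Beyond the Ceiling

Far above the item difficulties, a logistic item is failed with probability nearly proportional to $e^{-a_j\theta}$. Dispersed slopes thus give access to a range of exponentials, from which powers of $\theta$ can be assembled. The assembly uses Euler's series transformation, which Efron and Thisted (1976) applied to extrapolation in the unseen species problem.

**Proposition 3.** *Let $F$ be logistic, with known item parameters in $\mathcal C$. Let $L$ be a fixed multiple of $\sqrt\ell$, and let $\ell^{1/4}\le h\le L$. There are constants $C_1,C_2$, not depending on $h$, with the following property. Suppose that $c\le a_+-a_-\le a_-$ and that every subinterval of $[a_-,a_+]$ of length $k^{-3}$ contains at least $e^{C_2h}$ slopes. Then there are statistics $V_1,\dots,V_m$, together using at most $e^{C_2h}$ items, such that*
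$$|V_p|\le\exp(C_1\ell^{3/4}),\qquad |\mathbb E[V_p\mid\theta]-\theta^p|\le n^{-2}\quad\text{for }h-1\le\theta\le L.$$

*Proof.* Put $h_0=h-2$ and $x=\theta-h_0\in[1,L]$. For a signed measure $\nu$, write $\|\nu\|$ for its total variation and $\mathcal L\nu=\int e^{-sx}\nu(ds)$.

*Step 1: Powers as mixtures of exponentials.* Let $s_0=a_+a_-/(a_+-a_-)\le C$ and $w=x/(x+L)$. Since $x=Lw/(1-w)$, we can write
$$(x+h_0)^pe^{s_0x}=\sum_{i\ge0}\gamma_iw^i,\qquad\gamma_i\ge0,$$
for every $x\ge0$. Let $N=\lceil8\ell\rceil$. On $[1,L]$ we have $w\le1/2$. Comparing with the series at $x=3L$, where $w=3/4$, bounds the terms with $i>N$ in total by $(2/3)^Ne^{CL}\le n^{-3}$. Evaluating the series at $x_*=\ell^{3/4}$ gives
$$\sum_{i\le N}\gamma_i\le(1+L/x_*)^N(x_*+h_0)^pe^{s_0x_*}\le\exp(C\ell^{3/4}).\tag{6}$$

For $i\ge1$, the binomial theorem yields
$$w^i=1-\int_0^\infty Le^{-Ls}\operatorname{Lag}^{(1)}_{i-1}(Ls)\,e^{-sx}\,ds .$$
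The generalized Laguerre polynomial here satisfies $|\operatorname{Lag}^{(1)}_{i-1}(y)|\le ie^{y/2}$ for $y\ge0$ (Abramowitz & Stegun, 1964, 22.14.13). Thus $w^i$ is the transform of a measure of variation at most $1+2i$. Shifting these measures by $s_0$ and summing gives a measure $\nu$ on $[s_0,\infty)$ with
$$\theta^p=\mathcal L\nu+O(n^{-3}),\qquad\|\nu\|\le\exp(C\ell^{3/4}).\tag{7}$$

*Step 2: Exponents in $[a_-,a_+]$.* For each of the $k$ Chebyshev nodes of this interval, choose an item whose slope lies in the interval and within $k^{-3}$ of the node. Let $l_j$ be the Lagrange basis polynomials for the chosen slopes.

The Chebyshev nodes have Lebesgue constant $O(\log k)$. By Markov's polynomial inequality, moving a node by $k^{-3}$ changes the value of a polynomial of degree below $k$ by at most $C/k$ times its supremum. Hence $\sum_j|l_j(s)|\le C\log k$ on $[a_-,a_+]$. The interpolation remainder formula gives
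$$\Big|\sum_jl_j(s)e^{-a_jx}-e^{-sx}\Big|\le\frac{(CL)^k}{k!}\le n^{-4}.$$

The statistic $X_s=\sum_jl_j(s)e^{a_jh_0+b_j}(1-Y_j)$ is bounded by $e^{C'h}$ for a constant $C'$. Its mean is
$$\sum_jl_j(s)\frac{e^{-a_jx}}{1+\omega_je^{-a_jx}},\qquad\omega_j=e^{-a_jh_0-b_j}\le e^{-ch}.$$
Expanding the geometric series shows that
$$\mathbb E[X_s\mid\theta]=e^{-sx}+\mathcal L\rho_s+O(n^{-4}),\qquad\|\rho_s\|\le e^{-ch},\tag{8}$$
where $\rho_s$ is supported on $[2a_-,\infty)\subset[s,\infty)$.

Average $\lceil e^{3C'h}\rceil$ versions of $X_s$ built from disjoint items, and clip the average to $[-1,1]$. Its mean before clipping has modulus at most $e^{-a_-}+o(1)$. By Hoeffding's inequality, clipping changes the mean by less than $n^{-4}$. We obtain a statistic bounded by one that satisfies a relation of the form (8).

*Step 3: All exponents.* For $s_0\le s\le3\ell$, the choice of $s_0$ ensures that $i=\lceil s/a_+\rceil$ satisfies $s/i\in[a_-,a_+]$. Let $U_s$ be the product of $i\le C\ell$ statistics from Step 2 with exponent $s/i$, built from disjoint items. For $s>3\ell$, set $U_s=0$. Then $|U_s|\le1$, and conditional independence gives
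$$\mathbb E[U_s\mid\theta]=e^{-sx}+\mathcal L\rho'_s+O(n^{-3}),\qquad\|\rho_s'\|\le(1+e^{-ch})^{C\ell}-1\le\tfrac12 .$$
Here $\rho'_s$ is supported on $[s,\infty)$, and $\rho'_s=0$ for $s>3\ell$. The same items serve for all $s$, and their number is at most $e^{C_2h}$.

On measures supported on $[s_0,\infty)$, the operator $\mathcal R\nu=\int\rho'_s\,\nu(ds)$ has norm at most $1/2$. With $\nu$ from (7), set
$$\nu'=\sum_{i\ge0}(-\mathcal R)^i\nu,\qquad V_p=\int U_s\,\nu'(ds).$$
Then $|V_p|\le2\|\nu\|$. Since $\nu'+\mathcal R\nu'=\nu$, we have $\mathbb E[V_p\mid\theta]=\mathcal L\nu+O(n^{-3}\|\nu\|)$. Equation (7) completes the proof. ∎

*Remark 3.* The exponent $3/8$ comes from (6). Extrapolation inflates the score by $\exp(C\ell^{3/4})$, but only for a fraction of about $e^{-ch^2}$ of the persons. These factors balance when $h$, and hence $\log J$, has order $\ell^{3/8}$.

### Point Estimation

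Choose $L=C\sqrt\ell$ so that $\mathbb P(\max_q|\theta_q|>L)\le n^{-2}$ on all scales. Set $H=(1+\varepsilon/4)\bar a\sigma\sqrt\ell$ in cases (a) and (b) of Theorem 1. In case (c), set $H=\Lambda\ell^{3/8}$, where the constant $\Lambda$ is chosen below.

**Algorithm 2: Distribution-Free FSR**

1. Calibrate the items by Proposition 2, and set aside the persons used.
2. For each LV, let $\mathcal I=[-h_-,h_+]=\{t:\max_j|\tilde a_jt+\tilde b_j|\le H\}$.
3. In case (c), construct $V_p^+$ by Proposition 3 with $h=h_+$, treating the working parameters as true. Construct $V_p^-$ for $\theta^p$ in the lower tail by the symmetry $(Y,\theta,b)\mapsto(1-Y,-\theta,-b)$. Reserve the items used.
4. For each remaining person, apply Algorithm 1 to the unreserved items with $f(z)=z^p$, $p=1,\dots,m$. In case (c), replace the result by $V_p^+$ if $t>h_+$ and by $V_p^-$ if $t<-h_-$. Call the score for LV $q$ and power $p$ $W_{qp}$, and put $W_{q0}=1$.
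5. Average $\prod_qW_{q\alpha_q}$ over these persons for each $|\alpha|\le m$. Convert the resulting raw moments into standardized moments $\hat{\boldsymbol\mu}$.

If a step is undefined, an arbitrary value is returned.

*Proof of Theorem 1.* Condition on a successful calibration, with scales $\theta_q$ and error $\delta_n$. Take $\xi=\ell^{-m-5}$. In cases (a) and (b), $JF(-H)$ exceeds every power of $\ell$. The same is true in case (c) if $C_*>\Lambda$. Proposition 1 therefore applies, with $B\le C\ell^p$.

In case (c), $cH\le h_\pm\le CH$. Dispersion and $\delta_n=o(k^{-3})$ give an interval $[a_-,a_+]$ as in Proposition 3 in which every subinterval of length $k^{-3}$ contains at least $J^{1/3}$ working slopes. If $C_*/\Lambda$ is large, then $e^{C_2h_\pm}\le J^{1/3}$. Step 3 is thus possible and leaves more than $J/3$ items.

Let $\Gamma=\ell^{m+1}$ in cases (a) and (b), and let $\Gamma=\exp(C_1\ell^{3/4})$ in case (c). Then $\Gamma=n^{o(1)}$ bounds all the scores, and it bounds $|\theta_q'|^p$ when $|\theta_q|\le L$. Define
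$$D=\Big\{\prod_qW_{q\alpha_q}-\prod_q(\theta_q')^{\alpha_q}\Big\}\,1\{\max_q|\theta_q|\le L\}.$$
We show that
$$\mathbb ED=o(n^{-1/2}),\qquad\mathbb ED^2=o(1).\tag{9}$$
Among persons with $\max_q|\theta_q|\le L$, call a person *inner* if $[\theta_q-1,\theta_q+1]\subset\mathcal I_q$ for all $q$, and *outer* otherwise.

*Inner persons.* The scores of different LVs are independent given $\boldsymbol\eta$. Proposition 1 therefore gives
$$|\mathbb E[D\mid\boldsymbol\eta]|\le C\ell^{m+3}\xi\delta_n+n^{-1}=o(n^{-1/2}),\qquad\mathbb E[D^2\mid\boldsymbol\eta]\le C\ell^{2m+2}\xi^2+n^{-1}=o(1).$$

*Outer persons.* Such a person has $\bar a|\eta_q|\ge H-C$ for some $q$. By (1),
$$\mathbb P(\text{outer})\le dM\exp\{-(H-C)^2/(2\bar a^2\sigma^2)\}.\tag{10}$$
In cases (a) and (b), this is at most $n^{-1/2-\varepsilon/4}$. Since $|D|\le2\Gamma^d$, (9) follows.

In case (c), we first bound the bias of each score. Replacing the working parameters by the true ones changes each response probability by at most $CL\delta_n$. It therefore changes the mean of $V_p^\pm$ by at most $C\Gamma e^{C_2h_\pm}L\delta_n=\Gamma^{1+o(1)}\delta_n$. Replacing $\theta^p$ by $(\theta')^p$ costs at most $\ell^C\delta_n$.

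Given $\theta$, the statistics $V_p^\pm$ are independent of the pilot. By Proposition 1(i), except with probability $n^{-3}$, the pilot selects a score whose bias bound applies at $\theta$. Hence
$$|\mathbb E[W_{qp}\mid\boldsymbol\eta]-(\theta_q')^p|\le\Gamma^2\delta_n,\qquad|\mathbb E[D\mid\boldsymbol\eta]|\le d\,\Gamma^{d+1}\delta_n .$$
The constant $C_1$ does not depend on $\Lambda$. We can therefore choose $\Lambda$ so large that (10) is at most $\Gamma^{-2d-2}$, and then choose $C_*$. This proves (9) in case (c).

*Conclusion.* With probability at least $1-1/n$, no person has $\max_q|\theta_q|>L$. By (9) and Chebyshev's inequality, the estimated raw moments differ from the sample moments of $(\theta_1',\dots,\theta_d')$ by $o_p(n^{-1/2})$.

Standardization is smooth when the variances are bounded away from zero. It also removes the increasing affine maps $\eta_q\mapsto\theta_q'$ exactly. Finally, restoring the $o(n)$ calibration persons changes the sample moments of $\boldsymbol\eta$ by $o_p(n^{-1/2})$. All bounds are uniform, which proves the first claim. The second follows from the central limit theorem and the Delta method. ∎

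### Asymptotic Variance

The limiting variance in Theorem 1 is a continuous function of the standardized moments of degree at most $2m$. Running Algorithm 2 with $2m$ in place of $m$ therefore estimates it consistently. In case (c), this requires the constant $C_*$ for degree $2m$. No adjustment for item calibration is needed.

## Lower Bounds

The proof of Theorem 2 uses the duality between two-point bounds and the bias and variance of sample averages (Donoho & Liu, 1991; Polyanskiy & Wu, 2019). It reduces the problem to showing that no statistic of moderate variance has a conditional mean close to the influence polynomial in the tail.

*Proof of Theorem 2.* Write $\boldsymbol\eta=(x,z)$ with $x=\eta_1$. Let $\phi_0$ be the density of $G_0$, let $P_0$ be the corresponding response distribution, and abbreviate $\dot\varphi=\dot\varphi_{G_0}$. Constants may now depend on $G_0$, $\varphi$ and $\varepsilon$. Put $\kappa=\varepsilon/6$ and $\gamma=n^{-1/2+\kappa}$.

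Choose a box $\mathcal W=\mathcal X\times\mathcal Z$ as follows.

- In cases (a) and (c), take $\mathcal X=[L,2L]$ and $\mathcal Z=[0,1]^{d-1}$. Here $L=c_1\sqrt\ell$, with $c_1$ so small that $\phi_0\ge n^{-1/4}$ on $\mathcal W$.
- In case (b), take $\mathcal X=[L,L+1]$ with $L=(1-\varepsilon/2)\sigma\sqrt\ell$. Let $\mathcal Z$ be the unit cube centered at $\mathbb E_{G_0}[z\mid x=L]$. Then $\phi_0\ge n^{-(1-\varepsilon/2)^2/2-o(1)}$ on $\mathcal W$.

In every case, $\gamma\le\varepsilon\phi_0$ on $\mathcal W$.

*Step 1: Duality.* Give $L^2(P_0)\times L^1(\mathcal W)$ the norm
$$\|(\psi,f)\|=\frac{\|\psi\|_{L^2(P_0)}}{2\sqrt n}+\gamma\int_{\mathcal W}|f| .$$
Consider the subspace of pairs $(\psi,\ \mathbb E[\psi\mid\boldsymbol\eta]+\lambda)$ with $\lambda\in\mathbb R$. We claim that its distance from $(0,\dot\varphi)$ is at least $3\ell/\sqrt n$ for large $n$.

Granting the claim, the Hahn–Banach theorem gives functions $u$ and $\zeta$ such that $\|u\|_{L^2(P_0)}\le1/(2\sqrt n)$, $|\zeta|\le\gamma1_{\mathcal W}$, $\int\zeta\dot\varphi\ge3\ell/\sqrt n$, and
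$$\mathbb E_{P_0}[u\psi]+\int\zeta\,\{\mathbb E[\psi\mid\boldsymbol\eta]+\lambda\}=0\quad\text{for all }\psi,\lambda .$$
Thus $\int\zeta=0$, and $\phi_0+\zeta$ is the density of some $G_1\in\mathcal G_\varepsilon$ with response distribution $(1-u)P_0$. The $\chi^2$ divergence between the two distributions of the whole sample is at most $e^{1/4}-1$. Their total variation distance is therefore below $1/3$. Meanwhile,
$$\varphi(G_1)-\varphi(G_0)=\int\zeta\dot\varphi+O(\ell^C\gamma^2)>\frac{2\ell}{\sqrt n}.$$
An estimate cannot be within $\ell/\sqrt n$ of both values. The two error probabilities thus sum to at least $2/3$, which gives the theorem.

Suppose, then, that the claim fails along a subsequence. There are $\psi$ and $\lambda$ with
$$\|\psi\|_{L^2(P_0)}\le6\ell,\qquad\int_{\mathcal W}\big|\mathbb E[\psi\mid\boldsymbol\eta]+\lambda-\dot\varphi\big|\le3\ell n^{-\kappa}.\tag{11}$$

*Step 2: Reduction to one variable.* For the items of $\eta_1$, let $o_j(x)=F(-a_jx-b_j)/F(a_jx+b_j)$ be the odds of failure. Their response pattern $y$ has probability
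$$P(y\mid x)=\prod_{j:y_j=0}o_j(x)\Big/\prod_j\{1+o_j(x)\}.$$
Let $h$ be the smallest number at least $2$ with $\sum_jo_j(h-1)\le1/2$. Then
$$h^2\le C(1+\log J)\ \text{ in (a)},\qquad h\le a^{-1}\log J+C\ \text{ in (b)},\qquad h\le C(1+\log J)\ \text{ in (c)}.$$
For small $c_*$, we have $h\le L/4$ in cases (a) and (c). In case (b), $L-h\ge c\sqrt\ell$.

Consider real $x\ge h$ for the probit link, and complex $x$ with $\operatorname{Re}x\ge h$ for the logistic link. There $\rho(x)=\max_j|o_j(x)|/o_j(h)\le1$, and the denominator of $P(y\mid x)$ has modulus between $1/2$ and $e^{1/2}$. Treating the perfect pattern $\mathbf 1$ separately gives
$$|P(y\mid x)-1\{y=\mathbf 1\}|\le C\rho(x)P(y\mid x_0)\qquad\text{for all }x_0\in[h-1,h].\tag{12}$$

Let $p\ge1$ be the degree of $\dot\varphi$ in $x$, and let $\chi(z)$ be the sign of its coefficient of $x^p$. Let $\psi_1(y,z)$ be the mean of $\psi$ over the items of the other LVs, given $z$. Define
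$$v(x)=\int_{\mathcal Z}\chi(z)\sum_y\big[P(y\mid x)-1\{y=\mathbf 1\}\big]\psi_1(y,z)\,dz,$$
$$Q(x)=\int_{\mathcal Z}\chi(z)\{\dot\varphi(x,z)-\lambda-\psi_1(\mathbf 1,z)\}\,dz .$$
Averaging (12) over $x_0$ and using (11) gives
$$|v(x)|\le A\rho(x),\qquad\int_{\mathcal X}|v-Q|\le3\ell n^{-\kappa},\tag{13}$$
where $A=1+C\ell/\min_{[h-1,h]\times\mathcal Z}\phi_0$. We have $A\le C\ell e^{Ch^2}$ in cases (a) and (c), and $A\le n^C$ in case (b).

We use the following fact repeatedly. For a polynomial of bounded degree, the $L^1$ norm on any unit cube is at least a constant times its largest top-degree coefficient. This holds because translation preserves those coefficients and norms in finite dimension are equivalent. In particular, $Q$ has degree $p$ and leading coefficient at least $c$.

The coefficients of $Q$ other than the constant term are at most $\ell^C$ in modulus. By (13), the constant term is at most $A\ell^C$. Put $E(x)=\int_L^x(v-Q)$. For the logistic link, $E$ is analytic on the half-plane, and
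$$|E|\le3\ell n^{-\kappa}\ \text{ on }\mathcal X,\qquad|E(x)|\le A\ell^C|x|^{m+1}\ \text{ for }\operatorname{Re}x\ge h.\tag{14}$$

*Step 3: Probit items.* On $\mathcal X$ we have $\rho(x)\le\exp(-cL^2+Ch^2)$. For small $c_*$, (13) gives $\int_{\mathcal X}|v|\to0$, and hence $\int_{\mathcal X}|Q|\to0$. This contradicts the lower bound on the leading coefficient and proves case (a).

*Step 4: Logistic items with a common slope.* By (14), $|E|\le n^C$ on a disc of radius $c\sqrt\ell$ about $L$. Fix $R=3+2\pi M$. By Cauchy's estimates, a Taylor polynomial of degree $N=O(\ell/\log\ell)$ approximates $E$ within $n^{-1}$ on $|x-L|\le R$.

This polynomial is $O(\ell n^{-\kappa})$ on $[L,L+1]$. By Bernstein's growth inequality, its maximum on the disc of radius $R$ is larger by a factor of at most $C^N=n^{o(1)}$. Therefore $E\to0$ uniformly on that disc, and $E'=v-Q\to0$ uniformly on $|x-L|\le R-1$.

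The function $v$ depends on $x$ only through $e^{-ax}$, so it has period $2\pi\mathrm i/a$. It follows that $Q(x+2\pi\mathrm i/a)-Q(x)\to0$ uniformly on $[L,L+1]$. But this polynomial has a leading coefficient of modulus at least $2\pi pc/a$. The contradiction proves case (b).

*Step 5: Arbitrary logistic items.* On $\operatorname{Re}x\ge h$, define the Green potential
$$U(x)=\frac1L\int_L^{2L}\log\left|\frac{x+y-2h}{x-y}\right|dy .$$
It is bounded, continuous, and harmonic off $\mathcal X$. It vanishes on $\operatorname{Re}x=h$ and is at most $4$ on $\mathcal X$. By (14), the function
$$\log\left|\frac{E(x)}{A\ell^Cx^{m+1}}\right|+\frac{\kappa\ell}8U(x)$$
is subharmonic and bounded above on the half-plane slit along $\mathcal X$. It is nonpositive on the boundary. By the Phragmén–Lindelöf principle, it is nonpositive throughout.

Let $x_*=\ell^{3/4}$. For real $x\in[x_*,x_*+1]$, we have $U(x)\ge L/(2x_*)$ and $\rho(x)\le e^{-(x_*-h)/M}$. On this interval, therefore,
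$$|E(x)|+|v(x)|\le A\ell^C\big\{e^{-\kappa\ell L/(16x_*)}+e^{-(x_*-h)/M}\big\}\le\ell^C\exp(Ch^2-c\ell^{3/4}).$$
Since $h^2\le C(1+c_*^2\ell^{3/4})$, the right side tends to zero for small $c_*$. Hence $\int_{x_*}^xQ\to0$ uniformly on $[x_*,x_*+1]$. This polynomial has leading coefficient at least $c/(p+1)$, a contradiction. Case (c) follows. ∎

## Discussion

This paper gave matching upper and lower bounds on the test length needed for distribution-free latent regression with binary items, under bounded item parameters and sub-Gaussian LVs. The bounds on $\log J$ match in the leading constant for the Rasch model, and in order for probit tests and for logistic tests with dispersed slopes.

The results have two implications. First, in a short test the normality assumption supplies information that the responses cannot. Theorem 2 applies to one-stage maximum likelihood and to simulation-based corrections alike. A one percent change in the latent density, confined to a tail, is enough to defeat uniform $\sqrt n$-consistency. Once the test is long enough, two-stage estimation needs no parametric latent model and loses nothing asymptotically relative to observing the LVs.

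Second, measurement models that fit similarly can have very different requirements. The logistic and probit links are commonly treated as interchangeable. Yet within (1), every probit test needs polynomially many items, while subpolynomially many suffice for every logistic test. Among logistic tests, equal slopes are the worst case for a given maximum slope.

Several limitations remain. First, the results are asymptotic and no simulations are reported. The algorithms were designed for proof and would need refinement for ordinary test lengths. Second, the tail condition applies to every LV. It excludes an outcome generated by a product of normal predictors, which has exponential tails. Third, the link is assumed to be correct far into its tails, and Proposition 3 relies heavily on this. Fourth, item difficulties are bounded and administration is nonadaptive, so the lower bounds do not cover tests that add increasingly extreme items. The leading constants in the first and third rows of Table 1 remain open.

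In sum, within this class of models, a sufficiently long test can replace a parametric latent distribution in FSR. The required length is determined by what the items reveal about persons at the floor and the ceiling.
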